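# Optimal Horizon Dependence in Data- and Variance-dependent Regret Bounds for Online Tabular MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic tabular Markov decision processes (MDPs) with known transitions and bandit feedback, with $S$ states, $A$ actions, horizon $H$, and $T$ episodes. Li, Tsuchiya, and Yamanishi (2026a) gave best-of-both-worlds algorithms with first-order, second-order, path-length, and variance-dependent guarantees. Their gap-dependent bounds can be as large as $H^2SA\log(T)/\Delta_{\min}$. We reduce this to $S(A+H)\log(T)/\Delta_{\min}$, keep all of their gap-independent guarantees, and prove a matching lower bound. The main tool is a regularizer that charges a state-action pair only for the probability by which the learner visits it *more* than the comparator does. By adding selective loss shifting, we obtain a single algorithm that satisfies every bound in both of their global-optimization theorems on every instance, together with the new bound up to a factor $\log(SA)$. Finally, we raise their path-length lower bound from $\Omega(\sqrt{HV_1})$ to $\Omega(\sqrt{SAV_1})$, which is tight up to logarithmic factors against adaptive adversaries.

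## 1 Introduction

**Table 1.** Regret upper bounds based on global optimization. Here $\mathcal L=\min\{L^\star,HT-L^\star,Q_\infty,V_1\}$, and the other quantities are defined in Section 3. The second column omits logarithmic factors, and all columns omit lower-order and corruption terms. The last column is the worst-case coefficient of $\log(T)/\Delta_{\min}$.

| Reference | Adversarial regime | Gap-dependent bound | Coefficient |
|---|---|---|---|
| Jin et al. (2021) | $\sqrt{HSAT}$ | $U+H^3S\log(T)/\Delta_{\min}$ | $H^2S(A+H)$ |
| Li et al. (2026a, Thm. 4.1) | $\sqrt{SA\mathcal L}$ | $U$ | $H^2SA$ |
| Li et al. (2026a, Thm. 4.2) | $\sqrt{SA\min\{L^\star,HT-L^\star,Q_\infty\}}$ | $U_{\mathsf{Var}}$ | $H^2SA$ |
| **This work** (Theorem 4.3) | $\sqrt{SA\mathcal L}$ | $U^\star$ | $S(A+H)$ |
| **This work** (Theorem 5.1) | $\sqrt{SA\mathcal L}$ | $\min\{U,U_{\mathsf{Var}},U^\star\log(SA)\}$ | $S(A+H)\log(SA)$ |

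In an online episodic MDP, a learner repeatedly executes a policy, sees the losses on its own trajectory, and competes with the best fixed policy. With known transitions, the minimax regret against adversarial losses is $\widetilde\Theta(\sqrt{HSAT})$ (Zimin and Neu, 2013). *Best-of-both-worlds* algorithms also achieve logarithmic regret when the losses are stochastic (Jin and Luo, 2020; Jin et al., 2021; Dann et al., 2023).

Li et al. (2026a) refined both sides of this guarantee. Their adversarial bounds scale with the loss $L^\star$ of the best policy, the fluctuation $Q_\infty$, or the path length $V_1$, and their stochastic bounds scale with loss variances. Later work treats unknown transitions (Li et al., 2026b) and improves the worst-case horizon dependence of policy optimization (Li and Tsuchiya, 2026). To our knowledge, the earlier bounds in Table 1 remain the best available for known transitions.

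Three issues remain. First, these gap-dependent bounds charge every suboptimal action for the noise of a whole trajectory, whose variance can be of order $H^2$. They do so even when many actions lead to the same states and share the observations made there. Second, the path-length bound and the variance-aware gap-dependent bound require different versions of the algorithm. Third, the path-length upper and lower bounds differ by a factor $\sqrt{SA/H}$. We therefore ask:

*What is the optimal horizon dependence of gap-dependent regret under known transitions, and can one algorithm attain it together with first-order, second-order, and path-length bounds?*

### Contributions of This Paper

In Section 3, we introduce a complexity measure $U^\star\lesssim S(A+H)\log(T)/\Delta_{\min}$. It charges each suboptimal pair for its own variance, and it counts downstream noise once per state.

In Section 4, we give an algorithm with regret $O(U^\star+\sqrt{U^\star\mathcal C})$ under corruption level $\mathcal C$. This improves the worst-case gap-dependent bound by a factor of order $H\min\{H,A\}$. The algorithm also attains all gap-independent bounds of Li et al. (2026a), with the additive term reduced from $HSA\log T$ to $SA\log T$. It does not need to know $T$.

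The measure $U^\star$ can exceed the earlier ones when only a few gaps are small. In Section 5, we therefore add a rule that decides which observations to propagate backward through the MDP. The resulting guarantee implies both Theorem 4.1 and Theorem 4.2 of Li et al. (2026a), and it retains the new bound up to a factor $\log(SA)$.

In Section 6, we prove the lower bounds in Table 2. Appendix A discusses related work and the origins of our techniques. Appendices B–E contain the proofs.

**Table 2.** Regret lower bounds.

| Reference | Path-length | Gap-dependent |
|---|---|---|
| Li et al. (2026a) | $\Omega(\sqrt{HV_1})$ | none given |
| **This work** (Section 6) | $\Omega(\sqrt{SAV_1})$, adaptive adversary | $\Omega(S(A+H)\log(T)/\Delta_{\min})$ |

## 2 Preliminaries

**Notation.** We write $x_+=\max\{x,0\}$ and $x_-=(-x)_+$. The symbols $\lesssim$ and $\asymp$ hide universal constants. The letters $i,j$ denote state-action pairs.

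**Episodic tabular MDPs.** We use the model of Li et al. (2026a). The $S$ nonterminal states form layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_{H-1}$, so $H\le S$. A known kernel moves from each layer to the next. We assume $A\ge2$ and $T\ge\max\{S,A\}$, and we delete states that no policy can reach.

The occupancy measure $q^\pi(i)$ is the probability that policy $\pi$ visits $i$. Let $\Omega$ be the polytope of occupancy measures and $\Omega_+$ its strictly positive part. Each $q\in\Omega_+$ is realized by the policy $\pi(a\mid s)\propto q(s,a)$. Put $\bar q(i)=\max_{q\in\Omega}q(i)$.

In episode $t$, the learner executes a policy $\pi_t$ with occupancy measure $q_t$. Let $\mathbb I_t(i)$ indicate a visit to $i$. The learner observes $\ell_t(i)\in[0,1]$ only when $\mathbb I_t(i)=1$. The regret is
$$
\mathrm{Reg}_T(u)=\mathbb E\Big[\sum_{t=1}^T\langle q_t-u,\ell_t\rangle\Big],\qquad \mathrm{Reg}_T=\max_{u\in\Omega}\mathrm{Reg}_T(u),
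$$
and $\mathring q$ denotes a maximizer.

**Additional notation.** Let $q^\pi(\cdot\mid s,a)$ be the occupancy measure of a trajectory that starts at $(s,a)$ and then follows $\pi$. It equals one at $(s,a)$ and vanishes on earlier layers. Define
$$
D^\pi_{s,a}=\sum_{b\ne a}\pi(b\mid s)\big(q^\pi(\cdot\mid s,a)-q^\pi(\cdot\mid s,b)\big).
$$
Then $\langle D^\pi_{s,a},f\rangle$ is the advantage $Q^\pi(s,a;f)-V^\pi(s;f)$ under the loss $f$. The performance-difference lemma (Kakade and Langford, 2002) reads
$$
u-q^\pi=\sum_j u(j)D^\pi_j\qquad\text{for all }u\in\Omega. \tag{1}
$$

### 2.1 Regimes of Environments

Let $\mathcal F_{t-1}$ contain everything generated before episode $t$. In the *adversarial regime*, $\ell_t$ may be randomized and may depend on $\mathcal F_{t-1}$. It may not depend on the randomness of the current trajectory.

In the *stochastic regime with adversarial corruption*, a vector $\ell'_t\in[0,1]^{S\times A}$ is drawn from a fixed distribution, independently of $\mathcal F_{t-1}$. The adversary replaces it by $\ell_t$ before the trajectory is generated. The coordinates of $\ell'_t$ may be correlated, and they have means $\mu(i)$ and variances $\sigma^2(i)$. Writing $\ell(h)$ for the restriction of $\ell$ to layer $h$, the corruption level is
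$$
\mathcal C=\mathbb E\sum_{t,h}\|\ell_t(h)-\ell'_t(h)\|_\infty .
$$

Let $\pi^\star$ be a deterministic policy that is optimal for $\mu$ at every state, and let $q^\star=q^{\pi^\star}$. The gaps are $\Delta(i)=\langle D_i^{\pi^\star},\mu\rangle$. Put $\mathcal Z=\{(s,a):a\ne\pi^\star(s)\}$ and $\Delta_{\min}=\min_{i\in\mathcal Z}\Delta(i)$. As in Li et al. (2026a), gap-dependent statements require $\Delta_{\min}>0$.

### 2.2 Optimistic Follow-the-Regularized-Leader

Given predictions $m_t\in[0,1]^{S\times A}$, define residuals and loss estimators by
$$
z_t(i)=\mathbb I_t(i)\big(\ell_t(i)-m_t(i)\big),\qquad \widehat\ell_t(i)=m_t(i)+\frac{z_t(i)}{q_t(i)}. \tag{2}
$$
Conditionally on $\mathcal F_{t-1}$ and $\ell_t$, the mean of $\widehat\ell_t$ is $\ell_t$. Optimistic follow-the-regularized-leader (OFTRL; Rakhlin and Sridharan, 2013) plays
$$
q_t=\operatorname*{arg\,min}_{q\in\Omega_+}\Big\{\Big\langle q,\sum_{\tau<t}\widehat\ell_\tau+m_t\Big\rangle+\psi_t(q)\Big\}. \tag{3}
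$$

We use one prediction scheme throughout. Let $m^1_t(i)$ be the average of the losses observed at $i$ before episode $t$, and let $m^2_t(i)$ be the most recent one. Both equal $1/2$ before the first visit. Set
$$
m_t(i)=\frac{w^1_t(i)m^1_t(i)+w^2_t(i)m^2_t(i)}{w^1_t(i)+w^2_t(i)},\qquad 
w^k_t(i)=\exp\Big(-\frac12\sum_{\tau<t}\mathbb I_\tau(i)\big(\ell_\tau(i)-m^k_\tau(i)\big)^2\Big). \tag{4}
$$

## 3 Complexity Measures in Online MDPs

### 3.1 Complexity in the Adversarial Regime

The first-order, second-order, and path-length measures used by Li et al. (2026a) are
$$
L^\star=\min_{u\in\Omega}\mathbb E\sum_t\langle u,\ell_t\rangle,\qquad
Q_\infty=\min_{\ell^\star\in[0,1]^{S\times A}}\mathbb E\sum_{t,h}\|\ell_t(h)-\ell^\star(h)\|_\infty^2,\qquad
V_1=\mathbb E\sum_{t<T}\|\ell_{t+1}-\ell_t\|_1 .
$$
We abbreviate $\mathcal L=\min\{L^\star,HT-L^\star,Q_\infty,V_1\}$.

### 3.2 Complexity in the Stochastic Regime

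The same paper introduces the variances
$$
\mathbb V=\max_{q\in\Omega}\langle q,\sigma^2\rangle,\qquad \mathbb V^c(s)=\max_{\pi,a}\langle q^\pi(\cdot\mid s,a),\sigma^2\rangle,
$$
and states its gap-dependent bounds in terms of
$$
U=\sum_{(s,a)\in\mathcal Z}\frac{H^2\log T}{\Delta(s,a)},\qquad U_{\mathsf{Var}}=\sum_{(s,a)\in\mathcal Z}\frac{H\,\mathbb V^c(s)\log T}{\Delta(s,a)} .
$$
Our new measure is
$$
U^\star=\Big(\sum_{(s,a)\in\mathcal Z}\frac{\sigma^2(s,a)}{\Delta(s,a)}+S\Lambda+SA\Big)\log T,\qquad 
\Lambda=\max_{(s,a)\in\mathcal Z}\frac{\mathbb V^c(s)}{\Delta(s,a)} .
$$
We have $\sigma^2\le1/4$ and $\mathbb V^c\le H/4$. Also $\Delta_{\min}\le1$, because gaps in the last layer are at most one. Hence $U^\star\lesssim S(A+H)\log(T)/\Delta_{\min}$.

## 4 Global Optimization

### 4.1 Algorithm

The usual log-barrier analysis charges pair $i$ about $\sqrt{\log(T)\sum_tz_t(i)^2}$. For pairs visited by $\pi^\star$, this grows like $\sqrt T$. Loss shifting (Jin et al., 2021) avoids that growth by replacing losses with advantages, but it adds up $H$ residuals at every action. We instead change the regularizer so that a pair costs little whenever $q_t(i)$ is close to the comparator's occupancy.

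**Regularizer.** A *history* is a finite list $\mathcal H=((z_k,x_k))_k$ with $|z_k|\le1$ and $x_k>0$. Let $\nu$ be the uniform distribution on $[0,1/10]^2$, and define
$$
W_{\mathcal H}(\eta,v)=6\sum_kz_k^2\Big(\eta-\frac v{x_k}\Big)_+^2,\qquad 
Z_{\mathcal H}(\alpha,\beta)=\int e^{\alpha\eta-\beta v-W_{\mathcal H}(\eta,v)}\,d\nu(\eta,v),
$$
$$
\phi_{\mathcal H}(x)=\sup\{\alpha-\beta x:\ Z_{\mathcal H}(\alpha,\beta)\le1\}\qquad(x>0). \tag{5}
$$

One can read $\alpha-\beta x$ as the regret against a scalar comparator $x$. Then $Z_{\mathcal H}$ is an exponential potential averaged over a learning rate $\eta$ and a comparator $x=v/\eta$, in the spirit of Squint and MetaGrad (Koolen and van Erven, 2015; van Erven et al., 2021).

Those analyses use bounded instantaneous regrets, whereas importance weighting makes ours unbounded. The key observation is that the integrand is *jointly log-concave* in $(\eta,v)$. This controls the unbounded tail by the bounded one, so a one-sided penalty suffices.

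**Lemma 4.1.** *Every history $\mathcal H$ has the following properties.*

*(i) The function $\phi_{\mathcal H}$ is finite, nonnegative, strictly convex, and differentiable on $(0,\infty)$. It tends to infinity at zero.*

*(ii) If $\mathcal H^+$ is obtained by appending $(z,x)$ to $\mathcal H$, then for all $y>0$,*
$$
\phi_{\mathcal H^+}(y)\ge\phi_{\mathcal H}(x)+\phi_{\mathcal H}'(x)(y-x)+z\Big(1-\frac yx\Big).
$$

*(iii) If $\mathcal H$ has at most $T$ entries, $x\in(0,1]$, and $\lambda=\log(eT^3/x)$, then*
$$
\phi_{\mathcal H}(x)\le20\lambda+21\sqrt{\lambda\sum_kz_k^2\Big(1-\frac x{x_k}\Big)_+^2}.
$$

> **Algorithm 1: Global Optimization with a Comparator-dependent Regularizer**
>
> Start with an empty history $\mathcal H(i)$ for each pair $i$. For $t=1,2,\dots$:
>
> 1. Compute $m_t$ by (4).
> 2. Compute $q_t$ by (3) with $\psi_t(q)=\sum_i\phi_{\mathcal H(i)}\big(q(i)/\bar q(i)\big)$.
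> 3. Execute $\pi_t(a\mid s)\propto q_t(s,a)$, and form $z_t$ and $\widehat\ell_t$ by (2).
> 4. For every $i$, append $\big(z_t(i),q_t(i)/\bar q(i)\big)$ to $\mathcal H(i)$.

By Lemma 4.1(i), step 2 is a convex program with a unique solution in $\Omega_+$. We assume that it is solved exactly and do not analyze running time.

### 4.2 Regret Upper Bounds

The basic guarantee depends on the comparator.

**Theorem 4.2.** *For every $u\in\Omega$, Algorithm 1 satisfies*
$$
\mathrm{Reg}_T(u)\lesssim\sum_i\sqrt{\log(T)\,\mathbb E\Big[\sum_t\big(q_t(i)-u(i)\big)_+\big(\ell_t(i)-m_t(i)\big)^2\Big]}+SA\log T .
$$

It leads to the following best-of-both-worlds result.

**Theorem 4.3.** *Against adversarial losses, Algorithm 1 has regret*
$$
\mathrm{Reg}_T\lesssim\sqrt{SA\log(T)\min\{L^\star,HT-L^\star,Q_\infty,V_1\}}+SA\log T .
$$
*In the stochastic regime with adversarial corruption, it also satisfies*
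$$
\mathrm{Reg}_T\lesssim\sqrt{SA\log(T)(\mathbb VT+\mathcal C)}+SA\log T
\qquad\text{and}\qquad 
\mathrm{Reg}_T\lesssim U^\star+\sqrt{U^\star\mathcal C}.
$$
*In particular, $\mathrm{Reg}_T\lesssim S(A+H)\log(T)/\Delta_{\min}$ when $\mathcal C=0$.*

## 5 Global Optimization with Selective Loss Shifting

If just one action has a small gap, it contributes about $S\Lambda\log T$ to $U^\star$ but only $H\Lambda\log T$ to $U_{\mathsf{Var}}$. Loss shifting is then the better choice. This section makes the choice online, separately for each observation.

### 5.1 Algorithm

**Shifting one residual.** Define $K_t(j,i)=q_t(j)D_j^{\pi_t}(i)/q_t(i)$. A residual $z$ at pair $i$ can be replaced by the residuals $zK_t(j,i)$ at all pairs $j$ without changing the estimated regret (Lemma B.2). This is the loss-shifting identity of Jin et al. (2021), applied to one observation.

**Selection rule.** Number the observations $n=1,2,\dots$ chronologically, with $H$ of them per episode. If observation $n$ is a visit to $i$ in episode $t$, put $y_n=z_t(i)^2$ and $\rho_n(j)=|K_t(j,i)|$. Define
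$$
Y_n=\sum_{k\le n}y_k,\qquad R_n(j)=\sum_{k\le n}y_k\rho_k(j),\qquad B_n=\sum_j\sqrt{R_n(j)} .
$$
With the convention $0/0=0$, observation $n$ is *shifted* if $y_n>0$ and
$$
HB_n^2\le SY_n\qquad\text{and}\qquad HB_n\sum_j\frac{\rho_n(j)}{\sqrt{R_n(j)}}\le S. \tag{6}
$$
Otherwise it is *kept*. Let $\mathcal I_t$ be the set of pairs whose observations are shifted in episode $t$, and set
$$
z^{\mathrm k}_t(i)=\mathbf 1[i\notin\mathcal I_t]\,z_t(i),\qquad z^{\mathrm s}_t(j)=\sum_{i\in\mathcal I_t}K_t(j,i)z_t(i). \tag{7}
$$
Lemma B.2 gives $|z_t^{\mathrm s}(j)|\le H$.

> **Algorithm 2: Global Optimization with Selective Loss Shifting**
>
> Start with two empty histories $\mathcal H(i),\mathcal H'(i)$ for each pair $i$. For $t=1,2,\dots$:
>
> 1. Compute $m_t$ by (4).
> 2. Compute $q_t$ by (3) with $\psi_t(q)=\sum_i\big(\phi_{\mathcal H(i)}+H\phi_{\mathcal H'(i)}\big)\big(q(i)/\bar q(i)\big)$.
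> 3. Execute $\pi_t(a\mid s)\propto q_t(s,a)$. Form $z_t,\widehat\ell_t$ by (2) and $z_t^{\mathrm k},z_t^{\mathrm s}$ by (6) and (7).
> 4. For every $i$, append $\big(z^{\mathrm k}_t(i),q_t(i)/\bar q(i)\big)$ to $\mathcal H(i)$ and $\big(z^{\mathrm s}_t(i)/H,q_t(i)/\bar q(i)\big)$ to $\mathcal H'(i)$.

### 5.2 Regret Upper Bounds

**Theorem 5.1.** *Against adversarial losses, Algorithm 2 has regret*
$$
\mathrm{Reg}_T\lesssim\sqrt{SA\log(T)\min\{L^\star,HT-L^\star,Q_\infty,V_1\}}+HSA\log T .
$$
*In the stochastic regime with adversarial corruption, it also satisfies all four bounds below, where $\widetilde U=U^\star\log(SA)$:*
$$
\begin{aligned}
\mathrm{Reg}_T&\lesssim\sqrt{SA\log(T)(\mathbb VT+\mathcal C)}+HSA\log T,\\
\mathrm{Reg}_T&\lesssim \widetilde U+\sqrt{\widetilde U\mathcal C}+HSA\log T,\\
\mathrm{Reg}_T&\lesssim U+\sqrt{U\mathcal C}+HSA\log T,\\
\mathrm{Reg}_T&\lesssim U_{\mathsf{Var}}+\sqrt{U_{\mathsf{Var}}\mathcal C}+H\sqrt{SA\,\mathcal C\log T}+HSA\log T .
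\end{aligned}
$$

The last two terms of the final bound replace $\sqrt{HS^2A^2\mathcal C}\log T+H^{1/2}(SA\log T)^{3/2}$ in Li et al. (2026a, Theorem 4.2). They are of no larger order, since $H\le S$. Thus Theorem 5.1 contains every inequality of their Theorems 4.1 and 4.2.

**Remark 5.2.** Under an additional independence assumption across layers, Li et al. (2026a, Remark 4.3) obtain $U_{\mathsf{Var}}/H$, whose worst-case coefficient is $HSA$. The coefficient $S(A+H)$ improves on this without that assumption. We do not claim to recover their remark on every individual instance.

## 6 Regret Lower Bounds

Both $SA$ and $SH$ are needed in the gap-dependent coefficient, even for algorithms designed only for stochastic losses.

**Theorem 6.1.** *Let $H\ge3$, $A\ge2$, and $S=1+g(2H-3)$ for an integer $g\ge1$. Let $0<\delta\le\sigma^2\le1/16$. There is an MDP with i.i.d. losses in which every variance equals $\sigma^2$, every gap on $\mathcal Z$ equals $\delta$, and the following holds. If an algorithm has regret $O(T^{3/4})$ for each i.i.d. loss distribution on this MDP, then on this instance*
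$$
\liminf_{T\to\infty}\frac{\mathrm{Reg}_T}{\log T}\ge\frac{\sigma^2S(A+H)}{160\,\delta}.
$$

On these instances, $U^\star\le2\sigma^2S(A+H)\log(T)/\delta$, whereas $U_{\mathsf{Var}}\asymp\sigma^2H^2SA\log(T)/\delta$. So Theorem 4.3 is tight up to a universal constant on this family, jointly in all parameters.

**Theorem 6.2.** *Let $H,A\ge3$, let $H-1$ divide $S-1$, and let $2SA\le V\le2HT$. For every algorithm there are an MDP and an adaptive adversary with $V_1\le V$ and $\mathrm{Reg}_T\gtrsim\sqrt{SAV}$.*

The model of Li et al. (2026a) allows adaptive adversaries, so this closes their $\sqrt{SA/H}$ gap. The proof transfers a bandit construction of Bubeck et al. (2019) to MDPs. It does not cover oblivious adversaries.

## 7 Conclusion

For known transitions, the worst-case gap-dependent regret is of order $S(A+H)\log(T)/\Delta_{\min}$. This rate is compatible with first-order, second-order, path-length, and variance-dependent guarantees in one algorithm. It remains open whether the factor $\log(SA)$ in Theorem 5.1 can be removed, and whether the results extend to tied optimal actions, policy optimization, or unknown transitions.

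## A Further Discussion of Related Work

**Best-of-both-worlds algorithms.** The estimator (2), the OFTRL framework, and the passage from prediction error to $\mathcal L$ and $\mathbb V$ follow Li et al. (2026a). We use the self-bounding technique of Wei and Luo (2018) and Zimmert and Seldin (2021). Self-bounding of occupancy differences appears in analyses of unknown transitions (Jin et al., 2021; Dann et al., 2023).

For combinatorial semi-bandits, hybrid regularizers make a coordinate cheap near either zero or one (Zimmert et al., 2019; Tsuchiya et al., 2023). Under stochastic transitions, the optimal occupancy of a pair can lie anywhere in between, which motivates (5). Ito et al. (2025) obtain tight gap-dependent bounds when only a trajectory's total loss is observed. Our improvement uses the individual losses.

**Data-dependent bounds in the adversarial regime.** Averaging a second-order potential over learning rates comes from Squint and MetaGrad. Ito et al. (2020) use the log-concavity of continuous exponential weights in linear bandits. We are not aware of an earlier use of the jointly log-concave, one-sided potential (5), or of the rule (6). For multi-armed bandits, Bubeck et al. (2019) and Zhang (2026) obtain bounds in smaller, max-norm path lengths, which we do not address.

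**Variance-dependent bounds in the stochastic regime.** Simchowitz and Jamieson (2019) and Chen et al. (2025) study unknown transitions, and their bounds also separate optimal from suboptimal pairs. Their variances include transition noise. The predictor (4) is a standard aggregation of the empirical mean (Ito et al., 2022) and the last observation (Wei and Luo, 2018). Theorem 6.1 combines the change-of-measure method of Lai and Robbins (1985) with perfectly correlated paths, as in Kveton et al. (2015).

## B Regret Analysis of Optimistic Follow-the-Regularized-Leader

### B.1 Properties of the Regularizer

**Lemma B.1.** *Let $(\eta,v)$ have a log-concave density on $[0,1/10]^2$. Let $x>0$, and suppose that $X=\eta-v/x$ has mean zero. Then for all $|z|\le1$,*
$$
\mathbb E\exp\big(zX-6z^2X_+^2\big)\le1 .
$$

*Proof.* Put $c=\mathbb EX_+=\mathbb EX_-\in(0,1/10]$ and $I(y)=\mathbb E(y-X)_+$. The positive part of an affine function is log-concave, and marginals of log-concave functions are log-concave (Prékopa, 1973). Hence $I$ is log-concave.

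We have $I(0)=c$ and $I(ec)\ge\mathbb E(ec-X)=ec$. The slope of $\log I$ between $0$ and $ec$ is therefore at least $1/(ec)$. By concavity,
$$
\mathbb E(X_--y)_+=I(-y)\le c\,e^{-y/(ec)}\qquad(y\ge0).
$$
Let $f(w)=e^w-1-w$. Taylor's formula with integral remainder gives
$$
\mathbb Ef(|z|X_-)=\int_0^\infty z^2e^{|z|y}\,\mathbb E(X_--y)_+\,dy\le\frac{ec^2z^2}{1-ec}\le4z^2c^2\le4z^2\,\mathbb EX_+^2 . \tag{8}
$$

Next let $|w|\le1/10$ and $r=w-4w^2$. Then $|r|\le1.4|w|$, so $\log(1+r)\ge r-r^2\ge w-6w^2$. Apply this with $w=zX$ when $X\ge0$, and apply $f(zX)\le f(|zX|)$ when $X<0$. In both cases,
$$
e^{zX-6z^2X_+^2}\le1+zX-4z^2X_+^2+f(|z|X_-).
$$
Taking expectations and using (8) proves the claim. ∎

*Proof of Lemma 4.1.* We drop the subscript $\mathcal H$. The function $Z$ is smooth, strictly convex, and strictly increasing in $\alpha$. The set $\mathcal K=\{Z\le1\}$ is closed and convex. It contains the origin, so $\phi\ge0$.

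Let $J\subseteq[0,1/10]^2$ be a rectangle of positive area with center $(\eta_0,\eta_0x)$. Restricting the integral to $J$ and applying Jensen's inequality gives
$$
\eta_0(\alpha-\beta x)\le\log\frac1{\nu(J)}+\sup_JW\qquad\text{for all }(\alpha,\beta)\in\mathcal K. \tag{9}
$$

**(i)** Such a rectangle exists for every $x>0$, so $\phi$ is finite. The functional $\alpha-\beta x$ is the average of $\alpha-\beta x/2$ and $\alpha-3\beta x/2$, and both of these are bounded above on $\mathcal K$. Thus $\mathcal K\cap\{\alpha-\beta x\ge0\}$ is compact, and the supremum in (5) is attained.

A maximizer satisfies $Z=1$, since otherwise $\alpha$ could be increased. Strict convexity of $Z$ then makes it unique, and we call it $(\alpha_x,\beta_x)$. A support function is differentiable wherever its maximizer is unique (Rockafellar, 1970, Corollary 23.5.3 and Theorem 25.1). So $\phi$ is convex and differentiable, with $\phi'(x)=-\beta_x$.

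The measure $p_x=e^{\alpha_x\eta-\beta_xv-W}\nu$ is a probability measure. It is log-concave because $W$ is convex. At the maximizer, $\nabla Z=(\mathbb E_{p_x}\eta,-\mathbb E_{p_x}v)$ is nonzero and parallel to $(1,-x)$. Therefore
$$
\mathbb E_{p_x}[\eta-v/x]=0. \tag{10}
$$
The value $\beta_x$ determines $\alpha_x$ through $Z=1$, and hence determines $x$ through (10). So $\phi'$ is injective and $\phi$ is strictly convex.

Finally, for every $\alpha$ we have $Z(\alpha,\beta)\to0$ as $\beta\to\infty$. This gives $\liminf_{x\downarrow0}\phi(x)\ge\alpha$ for every $\alpha$.

**(ii)** Let $X=\eta-v/x$. By (10) and Lemma B.1,
$$
Z_{\mathcal H^+}(\alpha_x+z,\beta_x+z/x)=\mathbb E_{p_x}e^{zX-6z^2X_+^2}\le1 .
$$
Hence $\phi_{\mathcal H^+}(y)\ge\alpha_x-\beta_xy+z(1-y/x)$. Since $\alpha_x-\beta_xy=\phi(x)+\phi'(x)(y-x)$, the claim follows.

**(iii)** Let $\Gamma=\sum_kz_k^2(1-x/x_k)_+^2\le T$. Set $\eta_0=\frac1{20}\min\{1,\sqrt{\lambda/\Gamma}\}$, with $\eta_0=1/20$ if $\Gamma=0$. Take
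$$
J=\{(\eta,v):\ |\eta-\eta_0|\le\eta_0/T,\ |v-\eta_0x|\le\eta_0x/T\}\subseteq[0,1/10]^2 .
$$
Then $\nu(J)=400\eta_0^2x/T^2\ge x/T^3$. On $J$,
$$
\eta-\frac v{x_k}\le\eta_0\Big(\frac2T+\Big(1-\frac1T\Big)\Big(1-\frac x{x_k}\Big)\Big)\le\eta_0\Big(\frac2T+\Big(1-\frac x{x_k}\Big)_+\Big).
$$
Thus $\sup_JW\le12\eta_0^2\Gamma+48\eta_0^2/T\le12\eta_0^2\Gamma+1$. Now (9) yields
$$
\phi(x)\le\lambda/\eta_0+12\eta_0\Gamma\le20\lambda+21\sqrt{\lambda\Gamma}.\qquad∎
$$

### B.2 Common Regret Analysis

**Lemma B.2.** *We have $|K_t(j,i)|\le1$ and $\sum_j|K_t(j,i)|\le2H$. Moreover, for all $u\in\Omega$,*
$$
\sum_jK_t(j,i)\Big(1-\frac{u(j)}{q_t(j)}\Big)=1-\frac{u(i)}{q_t(i)} .
$$

*Proof.* Fix $i$ and put $p(j)=q_t(j)q^{\pi_t}(i\mid j)/q_t(i)$. These numbers are nonnegative and sum to at most one on each layer. Both inequalities follow from
$$
K_t((s,a),i)=p(s,a)-\pi_t(a\mid s)\sum_bp(s,b).
$$
Applying (1) with $\pi=\pi_t$ to both $q_t$ and $u$ gives $\sum_j(q_t(j)-u(j))D_j^{\pi_t}(i)=q_t(i)-u(i)$. Dividing by $q_t(i)$ proves the identity. ∎

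To treat both algorithms together, put $z^{\mathrm k}_t=z_t$, $z_t^{\mathrm s}=0$, and $\kappa=1$ for Algorithm 1. Put $\kappa=H$ for Algorithm 2.

**Lemma B.3.** *For both algorithms and every $u\in\Omega$,*
$$
\mathrm{Reg}_T(u)\lesssim\kappa SA\log T+\sqrt{\log T}\;\mathbb E\Bigg[\sum_i\sqrt{\sum_tz_t^{\mathrm k}(i)^2\Big(1-\frac{u(i)}{q_t(i)}\Big)_+^2}+\sum_j\sqrt{\sum_tz_t^{\mathrm s}(j)^2}\Bigg].
$$

*Proof.* Let $w\in\Omega_+$. By (2), (7), and Lemma B.2,
$$
\sum_i\big(z^{\mathrm k}_t(i)+z^{\mathrm s}_t(i)\big)\Big(1-\frac{w(i)}{q_t(i)}\Big)=\langle q_t-w,\widehat\ell_t-m_t\rangle .
$$
Summing Lemma 4.1(ii) over the terms of the regularizer therefore gives
$$
\psi_{t+1}(w)\ge\psi_t(q_t)+\langle\nabla\psi_t(q_t),w-q_t\rangle+\langle q_t-w,\widehat\ell_t-m_t\rangle .
$$
Write $\widehat L_t=\sum_{\tau\le t}\widehat\ell_\tau$. Optimality in (3) gives $\langle\widehat L_{t-1}+m_t+\nabla\psi_t(q_t),w-q_t\rangle\ge0$. Combining the two inequalities,
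$$
\langle w,\widehat L_t\rangle+\psi_{t+1}(w)\ge\langle q_t,\widehat L_{t-1}\rangle+\psi_t(q_t)+\langle q_t,\widehat\ell_t\rangle .
$$
So the minimum over $w$ of the left side increases by at least $\langle q_t,\widehat\ell_t\rangle$ in episode $t$. It starts at $\min\psi_1\ge0$. Hence
$$
\sum_t\langle q_t-w,\widehat\ell_t\rangle\le\psi_{T+1}(w). \tag{11}
$$

Let $u^0\in\Omega$ be the average, over all $i$, of occupancy measures attaining $\bar q(i)$. Choose $w=(1-1/T)u+u^0/T$. Then
$$
\mathrm{Reg}_T(u)\le\mathrm{Reg}_T(w)+H,\qquad \frac1{SAT}\le\frac{w(i)}{\bar q(i)}\le1,\qquad 
\Big(1-\frac{w(i)}{q_t(i)}\Big)_+\le\frac1T+\Big(1-\frac{u(i)}{q_t(i)}\Big)_+ .
$$
Apply Lemma 4.1(iii), with $\lambda\lesssim\log T$, to each term of $\psi_{T+1}(w)$. For the histories $\mathcal H(i)$, the additional $1/T$ increases $\sqrt\Gamma$ by at most one. For the histories $\mathcal H'(i)$, bound the positive part by one. Taking expectations in (11) finishes the proof. ∎

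## C Regret Analysis of Global Optimization (deferred from Section 4)

We may assume $\mathrm{Reg}_T\ge0$ when proving upper bounds on it. Put
$$
Y=\sum_t\|z_t\|_2^2,\qquad N(i)=\mathbb E\sum_tq_t(i),\qquad G=\sum_{i\in\mathcal Z}N(i)\Delta(i).
$$

### C.1 Auxiliary Lemmas

**Lemma C.1.** *The predictor (4) satisfies*
$$
\mathbb EY\le\min\{L^\star+\mathrm{Reg}_T,\ HT-L^\star-\mathrm{Reg}_T,\ Q_\infty,\ V_1\}+SA(3+\log T). \tag{12}
$$
*In the stochastic regime with adversarial corruption, let $e_t(i)=\mathbb I_t(i)(\ell_t-\ell'_t+\mu-m_t)(i)$. Then*
$$
\mathcal E:=\mathbb E\sum_t\|e_t\|_2^2\le SA(3+\log T)+\mathcal C, \tag{13}
$$
*and every nonnegative $\mathcal F_{t-1}$-measurable weight $\omega$ satisfies*
$$
\mathbb E[\omega z_t(i)^2]\le2\sigma^2(i)\,\mathbb E[\omega q_t(i)]+2\,\mathbb E[\omega e_t(i)^2]. \tag{14}
$$

*Proof.* Fix $i$, and let $x_1,\dots,x_n$ be the losses observed there. For $x\in[0,1]$, the map $m\mapsto e^{-(x-m)^2/2}$ is concave on $[0,1]$. The cumulative squared error of (4) thus exceeds that of either forecast by at most $2\log2$ (Cesa-Bianchi and Lugosi, 2006, Proposition 3.1).

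For the running means $\bar x_k$, we have the identity
$$
\min_c\sum_k(x_k-c)^2=\sum_k(1-1/k)(x_k-\bar x_{k-1})^2 .
$$
So the first forecast is within $1+\log T$ of the best constant. The second has squared error at most $1/4+\sum_{t<T}|\ell_{t+1}(i)-\ell_t(i)|$. Consequently,
$$
\sum_tz_t(i)^2\le3+\log T+\min\Big\{\min_c\sum_t\mathbb I_t(i)(\ell_t(i)-c)^2,\ \sum_{t<T}|\ell_{t+1}(i)-\ell_t(i)|\Big\}. \tag{15}
$$
Sum over $i$ and take expectations. The choices $c=0$ and $c=1$ give the first two terms of (12), because the learner's expected loss is $L^\star+\mathrm{Reg}_T$. The choice $c=\ell^\star(i)$ gives $Q_\infty$, because one pair is visited per layer. The last term of (15) gives $V_1$.

For (13), choose $c=\mu(i)$ in (15) and use
$$
(\ell-m)^2-(\ell-\mu)^2=(\ell-\ell'+\mu-m)^2-(\ell-\ell')^2+2(\mu-m)(\ell'-\mu).
$$
After multiplication by $\mathbb I_t(i)$, the last term has mean zero. Also $\mathbb E\sum_{t,i}\mathbb I_t(i)(\ell_t(i)-\ell'_t(i))^2\le\mathcal C$. This proves (13).

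Finally, (14) follows from $z_t(i)=\mathbb I_t(i)(\ell'_t(i)-\mu(i))+e_t(i)$ and $(a+b)^2\le2a^2+2b^2$. ∎

**Lemma C.2.** *For every policy $\pi$ and pair $(s,a)$,*
$$
\|D^\pi_{s,a}\|_1\le2H(1-\pi(a\mid s)),\qquad \sum_i\sigma^2(i)|D^\pi_{s,a}(i)|\le2\,\mathbb V^c(s)(1-\pi(a\mid s)). \tag{16}
$$
*For every $u\in\Omega$,*
$$
\sum_i\sigma^2(i)|u(i)-q^\star(i)|\le2\Lambda\langle u,\Delta\rangle. \tag{17}
$$

*Proof.* The bounds (16) follow from the definition of $D^\pi_{s,a}$ and the triangle inequality. By (1) with $\pi=\pi^\star$ and (16), the left side of (17) is at most $2\sum_{(s,a)\in\mathcal Z}u(s,a)\mathbb V^c(s)$. Now use $\mathbb V^c(s)\le\Lambda\Delta(s,a)$ on $\mathcal Z$. ∎

**Lemma C.3.** *In the stochastic regime with adversarial corruption, $G\le\mathrm{Reg}_T+2\mathcal C$ and $T\langle\mathring q,\Delta\rangle\le2\mathcal C$. Consequently, for $X,J\ge0$,*
$$
\mathrm{Reg}_T\lesssim\sqrt{X(G+\mathcal C)}+J\quad\Longrightarrow\quad\mathrm{Reg}_T\lesssim X+\sqrt{X\mathcal C}+J .
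$$

*Proof.* By (1), $\langle u-q^\star,\mu\rangle=\langle u,\Delta\rangle$ for $u\in\Omega$. Replacing $\ell_t$ by $\ell'_t$ changes the expected cumulative loss of any sequence of occupancy measures by at most $\mathcal C$. Therefore $\mathrm{Reg}_T\ge\mathrm{Reg}_T(q^\star)\ge G-2\mathcal C$, and
$$
0\ge\mathbb E\sum_t\langle\mathring q-q^\star,\ell_t\rangle\ge T\langle\mathring q,\Delta\rangle-2\mathcal C .
$$
The implication follows by substituting the bound on $G$ and applying the AM–GM inequality. ∎

### C.2 Proof of Theorem 4.2

Define
$$
F(u)=\sum_i\sqrt{\mathbb E\sum_tz_t(i)^2\Big(1-\frac{u(i)}{q_t(i)}\Big)_+}.
$$
Each positive part is at most one. Lemma B.3 and Jensen's inequality therefore give
$$
\mathrm{Reg}_T(u)\lesssim\sqrt{\log T}\,F(u)+SA\log T. \tag{18}
$$
The conditional mean of $\mathbb I_t(i)$ given $\mathcal F_{t-1}$ and $\ell_t$ is $q_t(i)$. Substituting this into $F(u)$ proves the theorem. ∎

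### C.3 Proof of Theorem 4.3

**1. Bounds for the adversarial regime.** Cauchy–Schwarz gives $F(\mathring q)\le\sqrt{SA\,\mathbb EY}$. Combining (12) and (18),
$$
\mathrm{Reg}_T\lesssim\sqrt{SA\log(T)(\mathcal L+\mathrm{Reg}_T)}+SA\log T .
$$
The AM–GM inequality removes $\mathrm{Reg}_T$ from the right side.

**2. Stochastic variance bound.** Taking $\omega=1$ in (14) gives $\mathbb EY\le2\mathbb VT+2\mathcal E$. The bound follows from (13), (18), and $F(\mathring q)\le\sqrt{SA\,\mathbb EY}$.

**3. Stochastic gap-dependent bound.** Put $\chi(i)=\sigma^2(i)\,\mathbb E\sum_t(q_t(i)-\mathring q(i))_+$. Apply (14) with $\omega=(1-\mathring q(i)/q_t(i))_+\le1$ to get
$$
F(\mathring q)\le\sum_i\sqrt{2\chi(i)}+\sqrt{2SA\,\mathcal E}.
$$
On $\mathcal Z$ we use $\chi(i)\le\sigma^2(i)N(i)$, so that
$$
\sum_{i\in\mathcal Z}\sqrt{\chi(i)}\le\sqrt{G\sum_{i\in\mathcal Z}\frac{\sigma^2(i)}{\Delta(i)}} .
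$$
Exactly $S$ pairs lie outside $\mathcal Z$. For these, use $(q_t-\mathring q)_+\le|q_t-q^\star|+|\mathring q-q^\star|$, followed by (17) and Lemma C.3:
$$
\sum_{i\notin\mathcal Z}\sqrt{\chi(i)}\le\sqrt{S\sum_i\chi(i)}\le\sqrt{2S\Lambda\big(G+T\langle\mathring q,\Delta\rangle\big)}\le\sqrt{2S\Lambda(G+2\mathcal C)} .
$$
Together with (13), these bounds yield
$$
\sqrt{\log T}\,F(\mathring q)\lesssim\sqrt{U^\star(G+\mathcal C)}+SA\log T. \tag{19}
$$
Since $SA\log T\le U^\star$, the result follows from (18) and Lemma C.3. ∎

The bounds on $F(\mathring q)$ above do not depend on how $q_t$ is chosen. They therefore also hold for Algorithm 2.

## D Regret Analysis of Selective Loss Shifting (deferred from Section 5)

### D.1 Auxiliary Lemma

Write $B=B_{HT}$, and note that $Y=Y_{HT}$. Define
$$
M=\sum_{n\le HT}y_n\|\rho_n\|_\infty,\qquad \Xi=\sum_j\sqrt{H\sum_{n\text{ shifted}}y_n\rho_n(j)^2}.
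$$

**Lemma D.1.** *On every sample path,*
$$
S\sum_{n\text{ kept}}y_n\le3HB^2,\qquad \Xi\le\min\{\sqrt H\,B,\sqrt{SY}\},\qquad \Xi\lesssim\sqrt{SM\log(SA)} .
$$

*Proof.* **First bound.** Suppose some observation violates the first condition in (6), and let $n'$ be the last one. All such observations have total weight at most $Y_{n'}<HB^2/S$. An observation with $y_n>0$ that violates the second condition satisfies
$$
Sy_n<HB_n\sum_j\frac{R_n(j)-R_{n-1}(j)}{\sqrt{R_n(j)}}\le2HB(B_n-B_{n-1}).
$$
The right sides sum to at most $2HB^2$.

**Second bound.** If no observation is shifted, then $\Xi=0$. Otherwise let $n'$ be the last shifted observation. Since $\rho_n\le1$, we have $\Xi\le\sqrt HB_{n'}$. This is at most $\sqrt HB$, and by (6) it is at most $\sqrt{SY}$.

**Third bound.** Assume $M>0$, since otherwise $\Xi=0$. Observations with $B_n=0$ contribute nothing to $\Xi$. For $k\in\mathbb Z$, let $\mathcal N_k$ be the set of shifted observations with $2^{k-1}<B_n\le2^k$. Put $M_k=\sum_{n\in\mathcal N_k}y_n\|\rho_n\|_\infty$.

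If $\mathcal N_k$ is nonempty, let $n'$ be its last element. For $n\in\mathcal N_k$ we have $B_{n'}\le2B_n$ and $R_{n'}\ge R_n$. Cauchy–Schwarz and (6) give
$$
\begin{aligned}
\Bigg(\sum_j\sqrt{H\sum_{n\in\mathcal N_k}y_n\rho_n(j)^2}\Bigg)^2
&\le HB_{n'}\sum_{n\in\mathcal N_k}y_n\sum_j\frac{\rho_n(j)^2}{\sqrt{R_{n'}(j)}}\\
&\le2\sum_{n\in\mathcal N_k}y_n\|\rho_n\|_\infty\,HB_n\sum_j\frac{\rho_n(j)}{\sqrt{R_n(j)}}\le2SM_k .
\end{aligned}
$$
Hence $\Xi\le\sqrt{2S}\sum_k\sqrt{M_k}$.

We also have $M_k\le\sum_jR_{n'}(j)\le B_{n'}^2\le4^k$. So the indices with $2^k\le\sqrt M$ contribute at most $2\sqrt M$ to $\sum_k\sqrt{M_k}$. Since $B\le SA\sqrt M$, at most $2+\log_2(SA)$ other classes are nonempty. By Cauchy–Schwarz, they contribute at most $\sqrt{M(2+\log_2(SA))}$. ∎

### D.2 Proof of Theorem 5.1

At most $H$ observations are shifted per episode, so Cauchy–Schwarz gives $\sum_j\sqrt{\sum_tz_t^{\mathrm s}(j)^2}\le\Xi$. Since $|z_t^{\mathrm k}|\le|z_t|$, Lemma B.3 implies
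$$
\mathrm{Reg}_T\lesssim\sqrt{\log T}\,\big(F(\mathring q)+\mathbb E\Xi\big)+HSA\log T. \tag{20}
$$

**1. Gap-independent bounds.** By Lemma D.1, $F(\mathring q)+\mathbb E\Xi\le2\sqrt{SA\,\mathbb EY}$. Steps 1 and 2 of Appendix C.3 now apply, with the additive term $HSA\log T$.

**2. The bound in $\widetilde U$.** Let $\widetilde N(s,a)=\mathbb E\sum_tq_t(s,a)(1-\pi_t(a\mid s))$. Then
$$
\widetilde N(s,a)\le N(s,a),\qquad \widetilde N(s,\pi^\star(s))\le\sum_{a\ne\pi^\star(s)}N(s,a). \tag{21}
$$
Apply (14) with $\omega=\max_j|K_t(j,i)|$. Bound this weight by $\sum_j|K_t(j,i)|$ in the variance term and by one in the other term. Since $q_t(i)|K_t(j,i)|=q_t(j)|D_j^{\pi_t}(i)|$, (16) and (21) give
$$
\mathbb EM\le4\sum_{s,a}\mathbb V^c(s)\widetilde N(s,a)+2\mathcal E\le8\Lambda G+2\mathcal E .
$$
By Lemma D.1, Jensen's inequality, and (13),
$$
\sqrt{\log T}\,\mathbb E\Xi\lesssim\sqrt{S\log(SA)\log(T)\,(\Lambda G+\mathcal C+SA\log T)}\lesssim\sqrt{\widetilde U(G+\mathcal C)}+\widetilde U .
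$$
Combine this with (19) and (20), and apply Lemma C.3.

**3. The bounds in $U$ and $U_{\mathsf{Var}}$.** Return to Lemma B.3 and bound every positive part by one. By Cauchy–Schwarz and Lemma D.1, the $S$ pairs outside $\mathcal Z$ contribute
$$
\sum_{i\notin\mathcal Z}\sqrt{\sum_tz_t^{\mathrm k}(i)^2}\le\sqrt{S\sum_{n\text{ kept}}y_n}\le\sqrt{3H}\,B .
$$
Since also $\Xi\le\sqrt HB$,
$$
\mathrm{Reg}_T\lesssim\sqrt{\log T}\Bigg(\sum_{i\in\mathcal Z}\sqrt{\mathbb E\sum_tz_t(i)^2}+\sqrt H\sum_j\sqrt{\mathbb ER_{HT}(j)}\Bigg)+HSA\log T, \tag{22}
$$
where $R_{HT}(j)=\sum_{t,i}z_t(i)^2|K_t(j,i)|$.

For the bound in $U$, use $z_t(i)^2\le\mathbb I_t(i)$. This gives $\mathbb E\sum_tz_t(i)^2\le N(i)$ and, by (16), $\mathbb ER_{HT}(j)\le2H\widetilde N(j)$. By (21) and (22),
$$
\mathrm{Reg}_T\lesssim H\sqrt{\log T}\sum_{i\in\mathcal Z}\sqrt{N(i)}+HSA\log T\le\sqrt{UG}+HSA\log T .
$$
Lemma C.3 gives the claim.

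For the bound in $U_{\mathsf{Var}}$, (14) and (16) give
$$
\mathbb ER_{HT}(s,a)\le4\,\mathbb V^c(s)\widetilde N(s,a)+2\,\mathbb E\sum_{t,i}e_t(i)^2|K_t((s,a),i)| .
$$
By Lemma B.2, the last terms sum over $(s,a)$ to at most $4H\mathcal E$. Apply (14) also to the first sum in (22), noting that $\sigma^2(s,a)\le\mathbb V^c(s)$. With (21) and Cauchy–Schwarz, we obtain
$$
\begin{aligned}
\mathrm{Reg}_T&\lesssim\sum_{(s,a)\in\mathcal Z}\sqrt{H\,\mathbb V^c(s)N(s,a)\log T}+H\sqrt{SA\,\mathcal E\log T}+HSA\log T\\
&\lesssim\sqrt{U_{\mathsf{Var}}G}+H\sqrt{SA\,\mathcal C\log T}+HSA\log T,
\end{aligned}
$$
where the second line uses (13). Lemma C.3 completes the proof. ∎

## E Proofs of Regret Lower Bounds (deferred from Section 6)

### E.1 Proof of Theorem 6.1

**The instance.** Put $n=H-2$. Every action at $s_0$ leads uniformly to one of $g$ fork states. At each fork, action 1 enters a *good* chain of $n$ states, and every other action enters a *bad* chain of $n$ states. Within a chain, every action advances to the next state. The chains are disjoint, so $S=1+g(2n+1)$. The losses are
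$$
\ell_t(s,a)=\tfrac12+\delta\,\mathbf 1[a\ne1]+\sigma\xi_t(s,a)\in[0,1],
$$
where the $\xi_t(s,a)$ are uniform random signs, redrawn in each episode. All pairs in the same bad chain share one sign. Every other pair has its own sign, and distinct signs are independent.

Action 1 is optimal everywhere, all other gaps equal $\delta$, and all variances equal $\sigma^2$. For $s\in\mathcal S_h$ we have $\mathbb V^c(s)=(H-h)\sigma^2$, which gives the values of $U^\star$ and $U_{\mathsf{Var}}$ stated in Section 6.

We consider two kinds of signs:

- the $gn(A-1)$ signs of suboptimal pairs on good chains, for which we set $r=1$;
- the $g$ signs of bad chains, for which we set $r=n$.

For such a sign $\xi$, let $N_\xi$ count the episodes in which it is observed. Each of these observations corresponds to a distinct suboptimal action, taken at the pair itself or at the fork. Hence
$$
\mathrm{Reg}_T\ge\delta\sum_\xi\mathbb EN_\xi. \tag{23}
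$$

**Change of measure.** Fix $\xi$, and change its mean to $-\theta$, where $\theta=2\delta/(r\sigma)\le1/2$. Primes refer to this alternative instance. The chain rule for the observed histories gives
$$
\mathrm{KL}(\mathbb P,\mathbb P')=-\tfrac12\log(1-\theta^2)\,\mathbb EN_\xi\le\theta^2\,\mathbb EN_\xi .
$$

Let $T_\xi\ge N_\xi$ count the episodes that reach the fork preceding $\xi$. It is binomial with parameters $(T,1/g)$ under both instances. In the alternative, the best trajectory through this fork has mean loss $H/2-\delta$. Every trajectory that does not observe $\xi$ has mean loss at least $H/2$. Thus $\mathrm{Reg}'_T\ge\delta\,\mathbb E'[T_\xi-N_\xi]$.

For $E=\{N_\xi\ge T/(4g)\}$, the Markov and Chebyshev inequalities give
$$
\mathbb P(E)+\mathbb P'(E^c)\le\frac{4g(\mathrm{Reg}_T+\mathrm{Reg}'_T)}{\delta T}+\mathbb P'\Big(T_\xi<\frac T{2g}\Big)=O(T^{-1/4}).
$$
By the Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2), the left side is at least $\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$. Therefore
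$$
\liminf_{T\to\infty}\frac{\mathbb EN_\xi}{\log T}\ge\frac1{4\theta^2}=\frac{r^2\sigma^2}{16\delta^2}.
$$
Substituting into (23) yields
$$
\liminf_{T\to\infty}\frac{\mathrm{Reg}_T}{\log T}\ge\frac{\sigma^2gn(A-1+n)}{16\delta}.
$$
Finally, $gn\ge S/4$ and $A-1+n=A+H-3\ge\frac25(A+H)$. ∎

### E.2 Proof of Theorem 6.2

We use the minimax lower bound of Zimin and Neu (2013), in the form given by Li et al. (2026a, Lemma G.2). Suppose $H,A\ge3$, $H-1$ divides $S-1$, and $T'\ge SA/(8H)$. Consider the MDP whose noninitial layers have equal size and whose transitions are uniform. For every algorithm there is a product $\mathcal D$ of Bernoulli distributions such that i.i.d. losses from $\mathcal D$ cause regret $\Omega(\sqrt{HSAT'})$ in $T'$ episodes.

Take $T'=\lfloor V/(2H)\rfloor$. Then $T'\le T$ and $T'\ge V/(4H)\ge SA/(2H)$. Let $\mathcal D$ be the distribution above for the first $T'$ episodes of the given algorithm.

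The adversary draws $\ell_1\sim\mathcal D$. After each episode $t<T'$, it redraws only the $H$ coordinates that the learner visited. After episode $T'$, it sets all losses to zero. Thus $V_1\le HT'+SA\le V$.

We claim that, for $t\le T'$, the law of $\ell_t$ given the learner's past observations and randomness is $\mathcal D$. This holds for $t=1$. An episode reveals nothing about unvisited coordinates, because $\mathcal D$ is a product distribution, and the visited coordinates are redrawn. The claim follows by induction.

The learner's history therefore has the same law as under i.i.d. losses from $\mathcal D$. The expected losses of the learner and of every fixed policy are also unchanged. Hence $\mathrm{Reg}_T\gtrsim\sqrt{HSAT'}\gtrsim\sqrt{SAV}$. ∎
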